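# Worst-case error bounds for affine semidefinite complementarity problems under the P property and under monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita and Fukushima introduced a merit function $f$ for the semidefinite complementarity problem and derived from it a global error bound for strongly monotone mappings. We determine how much of this bound survives under two weaker assumptions, for solvable affine problems in $n\times n$ matrices. An error bound is said to have order $\kappa$ if the $\kappa$th power of the distance to the solution set is $O(\sqrt f)$ on bounded sets. Under the P property, the worst-case order is $2^{\Theta(n^2)}$. The lower bound occurs at an isolated, strictly complementary solution, for a mapping that is strongly monotone in an inner product arbitrarily close to the trace inner product. Under monotonicity, the worst-case order is exactly $2^n-1$. For monotone problems whose unique solution misses strict complementarity by rank $m\ge1$, it is exactly $3\cdot2^m-1$.

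**Key Words:** Semidefinite complementarity problem, merit function, Hölder error bound, P property, monotonicity.

## 1. Introduction

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices with the inner product $\langle x,y\rangle:=\mathrm{tr}[xy]$, and let $\mathcal K$ be its positive semidefinite cone. Given $F:\mathcal S\to\mathcal S$, the semidefinite complementarity problem (SDCP) asks for a matrix $x$ with

$$[\text{SDCP}]\qquad x\in\mathcal K,\quad F(x)\in\mathcal K,\quad \langle x,F(x)\rangle=0 .$$

Building on the work of Tseng [15], Yamashita and Fukushima [16] proposed the merit function

$$f(x):=\tfrac14\max\{0,\langle x,F(x)\rangle\}^4+\phi(x,F(x)),\qquad \phi(a,b):=\tfrac12\|(a^2+b^2)^{1/2}-a-b\|^2 .$$

They proved that $f$ gives a global error bound if $F$ is strongly monotone, and that its level sets are bounded if $F$ is monotone and the problem is strictly feasible. Their closing remarks, which concern the diagonal case, mention error bounds under monotonicity alone and, for a variant of $f$, under the P property. This raises the question of what these two assumptions give for matrices.

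We answer this question for affine mappings. Throughout, $F(x)=Mx+q$ with $M$ linear, the solution set $\mathcal X$ is nonempty, and $\delta(x)$ is the distance from $x$ to $\mathcal X$. We say that an *error bound of order* $\kappa\ge1$ holds if every bounded set admits a constant $C$ such that, on that set,

$$\delta(x)^\kappa\le C\sqrt{f(x)}. \tag{1}$$

For diagonal matrices, order 1 always holds by a theorem of Robinson [10]. Global bounds were given by Mathias and Pang [8] for P matrices and by Mangasarian and Shiau [7] for monotone problems.

For general matrices, the main tool is the theorem of Sturm [14]. It gives order $2^d$ for a linear matrix inequality of singularity degree $d$; see [9, 12] for later developments. The solutions of a monotone affine SDCP are described by a linear matrix inequality of size $2n$, so the general estimate of $d$ leads to an order of about $4^n$. Near a strictly complementary solution of a semidefinite program, order 1 is known [4]. Without monotonicity, effective Łojasiewicz inequalities [1, 6] yield order $2^{O(n^2)}$, whereas examples of Sturm's type only have order $2^{O(n)}$.

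In this paper, we close both gaps.

- Under the P property of Gowda and Song [5], the order may have to be at least $2^{\lfloor n^2/576\rfloor}$. Thus this property does not improve the growth rate $2^{\Theta(n^2)}$ of arbitrary affine problems.
- Under monotonicity, order $2^n-1$ always holds and cannot be lowered. Strict feasibility turns it into a global bound.
- For monotone problems with a unique solution $\bar x$ and $m:=n-\operatorname{rank}\bar x-\operatorname{rank}F(\bar x)\ge1$, the worst-case order is $3\cdot2^m-1$. Without uniqueness, we prove order $3\cdot 2^m$, where $m$ is computed at a solution of maximal ranks.

To our knowledge these results are new, with two exceptions. The upper bound $2^{O(n^2)}$ follows directly from [6], and the example attaining $2^n-1$ is Sturm's example in least-squares form.

Section 2 collects the tools. Section 3 deals with the P property. The upper bounds for monotone problems are proved in Section 4, and the matching examples are given in Section 5. Section 6 contains some final remarks.

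## 2. Basic properties

This section fixes the notation, quotes three known results and proves two lemmas.

We write $[x]_+$ for the projection of $x$ onto $\mathcal K$, and $x\succeq y$ for $x-y\in\mathcal K$. The relation $g\asymp h$ means that $g=O(h)$ and $h=O(g)$. We put

$$\Omega:=\{(x,y)\in\mathcal K\times\mathcal K\mid xy=0\}.$$

The mapping $w\mapsto([w]_+,[-w]_+)$ is a bijection from $\mathcal S$ onto $\Omega$, with inverse $(x,y)\mapsto x-y$.

**Definition 2.1.**

**(a)** *$F$ is monotone if $\langle h,Mh\rangle\ge0$ for all $h\in\mathcal S$.*

**(b)** *$F$ has the P property [5] if $h=0$ is the only $h\in\mathcal S$ that commutes with $Mh$ and satisfies $h(Mh)\preceq0$.*

**(c)** *For $H\succ0$, let $\langle x,y\rangle_H:=\mathrm{tr}[Hxy]$, which is an inner product on $\mathcal S$. $F$ is strongly $H$-monotone if $\langle h,Mh\rangle_H>0$ for all $h\ne0$.*

**(d)** *A solution $x$ is strictly complementary if $x+F(x)\succ0$. The SDCP is strictly feasible if $F(x)\succ0$ for some $x\succ0$.*

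Condition (c) implies (b). For $H=I$, it is the strong monotonicity assumed in [16].

**Lemma 2.1**

**(a)** [2] *We have $\phi(a,b)\asymp\|a-[a-b]_+\|^2$ uniformly on $\mathcal S\times\mathcal S$.*

**(b)** [3, Proposition 8.1.13] *If $w_0$ lies in the closure of a semialgebraic set $\Sigma$, there is an analytic semialgebraic arc $w(t)$, $|t|<1$, with $w(0)=w_0$ and $w(t)\in\Sigma$ for $t>0$.*

**(c)** [6] *Let $G$ be a polynomial mapping of degree $d$ on $\Re^k$ that has a zero. Then $\mathrm{dist}(w,G^{-1}(0))^{d(6d-3)^{k-1}}=O(\|G(w)\|)$ on bounded sets.*

The next lemma lets us work with exactly complementary pairs.

**Lemma 2.2** *An error bound of order $\kappa$ holds if and only if, on every bounded subset of $\Omega$,*

$$\delta(x)^\kappa=O(\|y-F(x)\|). \tag{2}$$

**Proof.** Let $R(x):=x-[x-F(x)]_+$. The pair

$$(x',y'):=(x-R(x),\,F(x)-R(x))=([x-F(x)]_+,\,[F(x)-x]_+)$$

lies in $\Omega$. Hence $\langle x,F(x)\rangle=O(\|R(x)\|)$ on bounded sets, and Lemma 2.1 (a) gives $\sqrt f\asymp\|R\|$ there.

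If $(x,y)\in\Omega$, then $x=[x-y]_+$, and so $\|R(x)\|\le\|y-F(x)\|$. Thus (1) implies (2). The converse follows by applying (2) to $(x',y')$, because $\|y'-F(x')\|=O(\|R(x)\|)$ and $\delta(x)\le\delta(x')+\|R(x)\|$. □

An arc of matrices may stay close to rank one while its diagonal entries decay at many different rates. Averaging along the arc turns these rates into rates of eigenvalues.

**Lemma 2.3** *Let $X(t)\in\mathcal S$ be analytic at $0$ and positive definite for small $t>0$, and let $\hat X(t):=\int_0^1X(\theta t)\,d\theta$. There are an orthonormal basis $u_1,\dots,u_n$, numbers $0\le a_1\le\dots\le a_n$ and a constant $\gamma>0$ such that, as $t\downarrow0$,*

$$u_i^TX(t)u_j=O(t^{a_i+a_j}),\qquad \hat X(t)\succeq\gamma\sum_i t^{2a_i}u_iu_i^T .$$

*The first estimate also holds for $\hat X$. The vectors $u_i$ with $a_i=0$ span the range of $X(0)$.*

**Proof.** For $u\ne0$, let $2a(u)$ be the order of vanishing of $u^TX(t)u$. Since $(u^TX(t)u)^{1/2}$ is a norm in $u$, the sets $\{u\mid a(u)\ge\alpha\}\cup\{0\}$ form a decreasing chain of subspaces. Choose an orthonormal basis adapted to this chain and put $a_i:=a(u_i)$. The Cauchy–Schwarz inequality gives the first estimate, and integration transfers it to $\hat X$. The last assertion holds because $a(u)>0$ exactly when $X(0)u=0$.

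In this basis let $\Delta(t):=\mathrm{diag}[t^{a_1},\dots,t^{a_n}]$. By analyticity, $\Delta(t)^{-1}X(t)\Delta(t)^{-1}$ has a limit $g\succeq0$. If $u\ne0$ is a combination of basis vectors with one common value $a_i=\alpha$, then $a(u)=\alpha$, and hence $gu\ne0$. Moreover,

$$\Delta(t)^{-1}\hat X(t)\Delta(t)^{-1}\to\int_0^1\Delta(\theta)g\Delta(\theta)\,d\theta .$$

A null vector $u$ of this limit satisfies $g\Delta(\theta)u=0$ for all $\theta\in(0,1)$. Separating the distinct powers of $\theta$ and using the preceding observation, we get $u=0$. So the limit is positive definite, which proves the second estimate. □

## 3. Error bounds under the P property

In this section, we construct problems whose order is exponential in $n^2$.

Sturm's example performs one squaring per row of a matrix. We need a fixed fraction of all the entries to perform squarings, although the entries of a matrix product interfere with one another. To achieve this, we place the variables along three-term arithmetic progressions. This device is borrowed from Ruzsa and Szemerédi [11] and is related to Strassen's degeneration of matrix multiplication [13]. We then order the variables so that the interfering terms are negligible.

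Fix $p\ge1$. The number of integer pairs $(j,d)$ with $d\ge0$, $j-d\ge1$ and $j+d\le p$ is

$$L:=\lfloor(p+1)^2/4\rfloor .$$

List them as $(j_k,d_k)$ with $d_1\le\dots\le d_L$. For $z\in\Re^L$, let $Z=Z(z)$ be the $p\times p$ matrix with

$$Z_{j_k-d_k,\,j_k}=Z_{j_k+d_k,\,j_k}=z_k\qquad(k=1,\dots,L)$$

and zeros elsewhere. For a symmetric $p\times p$ matrix $A$, put $A_{[k]}:=A_{j_k-d_k,\,j_k+d_k}$. These are $L$ different entries of the upper triangle of $A$.

**Lemma 3.1** *There is an analytic arc $z(t)$ with $z_1(t)=t$ such that*

$$z_{k+1}=(ZZ^T)_{[k]}\quad(k<L),\qquad (ZZ^T)_{[L]}=z_L^2,\qquad z_k(t)=t^{2^{k-1}}(1+O(t)).$$

**Proof.** We have $(ZZ^T)_{[k]}=\sum_jZ_{j_k-d_k,j}Z_{j_k+d_k,j}$. The term $j=j_k$ equals $z_k^2$. If $j\ne j_k$, then one of the two row indices is at distance $d_k+|j-j_k|>d_k$ from $j$. The corresponding factor is therefore zero or a variable $z_l$ with $l>k$. In particular, $(ZZ^T)_{[L]}=z_L^2$.

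Substitute $z_k=t^{2^{k-1}}\zeta_k$ with $\zeta_1=1$. A product $z_iz_l$ with $l>k$ is divisible by $t^{2^k+1}$. After division by $t^{2^k}$, the equations become

$$\zeta_{k+1}=\zeta_k^2+t\,P_k(t,\zeta)\qquad(k<L)$$

with polynomials $P_k$. At $t=0$ they have the solution $\zeta=(1,\dots,1)$, and their Jacobian with respect to $\zeta_2,\dots,\zeta_L$ is triangular with unit diagonal. The implicit function theorem completes the proof. □

We now realize this system by an SDCP.

**Theorem 3.1** *Let $n\ge12$ and $0<\eta<1$. There are a matrix $H$ with $(1-\eta)I\preceq H\preceq(1+\eta)I$ and a strongly $H$-monotone affine mapping $F$ with the following property. The SDCP has an isolated, strictly complementary solution, near which (1) fails for every $\kappa<2^{\lfloor n^2/576\rfloor}$.*

**Proof.** Let $p:=\lfloor n/12\rfloor$, so that $L\ge\lfloor n^2/576\rfloor$. We write the proof for $n=12p$. For other $n$, append the constant diagonal blocks $I$, $0$ and $I$ to the matrices $x$, $y$ and $H$ below.

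*Step 1: reversing the sign of the inner product.* Put $\theta:=\eta/4$ and

$$\alpha_1:=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad \beta_1:=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad \alpha_2:=2\begin{pmatrix}1&\theta\\\theta&\theta^2\end{pmatrix},\quad \beta_2:=\begin{pmatrix}\theta^2&-\theta\\-\theta&1\end{pmatrix}.$$

These matrices are positive semidefinite, with $\alpha_i\beta_i=0$ and $\alpha_i+\beta_i\succ0$. For symmetric $X,Y$ of size $6p$, define

$$x:=\alpha_1\otimes X+\alpha_2\otimes Y,\qquad y:=\beta_1\otimes X+\beta_2\otimes Y,\qquad H:=\begin{pmatrix}1&-\eta\\-\eta&1\end{pmatrix}\otimes I. \tag{3}$$

Multiplication gives

$$xy=\begin{pmatrix}\theta^2&-\theta\\0&0\end{pmatrix}\otimes XY+\begin{pmatrix}0&2\theta\\0&2\theta^2\end{pmatrix}\otimes YX,\qquad \langle x,y\rangle_H=-\theta^2\langle X,Y\rangle. \tag{4}$$

*Step 2: an affine family of pairs.* Let $\xi=(z,A,B,W)$, where $z\in\Re^L$, the matrices $A,B$ are symmetric of size $p$, and $W$ is symmetric of size $2p$. With $Z=Z(z)$ and $G:=A\oplus B$, put

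$$J:=\begin{pmatrix}I+W&G\\G&-I-W\end{pmatrix},\quad X:=\begin{pmatrix}A&Z\\Z^T&I\end{pmatrix}\oplus(I+J),\quad Y:=\begin{pmatrix}I&-Z\\-Z^T&B\end{pmatrix}\oplus(I-J).$$

Through (3), this defines a pair $(x,y)=(\bar x,\bar y)+\Phi\xi$ with $\Phi$ linear.

Consider the quadratic form $Q(h,k):=\langle h,k\rangle_H$ on $\mathcal S\times\mathcal S$. Applying (4) to the linear parts of $X$ and $Y$, we obtain

$$Q(\Phi\xi)=2\theta^2\left(\|Z\|^2+\|A\|^2+\|B\|^2+\|W\|^2\right), \tag{5}$$

with Frobenius norms. Thus $\Phi$ is injective and $Q$ is positive definite on its range.

Define an analytic arc $\xi(t)$ by taking $z(t)$ from Lemma 3.1 and setting

$$A=ZZ^T,\qquad B=Z^TZ,\qquad I+W=(I-G^2)^{1/2}.$$

Then $J^2=I$, $X\succeq0$, $Y\succeq0$ and $XY=0$. Hence

$$(x(t),y(t)):=(\bar x,\bar y)+\Phi\xi(t)\in\Omega$$

for small $|t|$. Note that $\xi(0)=0$ and $\xi'(0)=(e_1,0,0,0)$, where $e_1$ is the first unit vector.

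At $\xi=0$ we have $X+Y\succ0$, and so $\bar x+\bar y\succ0$. Therefore $\bar x-\bar y$ is nonsingular, and near $(\bar x,\bar y)$ the set $\Omega$ is an analytic manifold of dimension $D:=\dim\mathcal S$. Let $T$ be its tangent space at this point.

The derivative of $xy$ vanishes on $T$. By (4), $\Phi\xi\in T$ forces the derivative of $XY$ at $0$ in the direction $\xi$ to vanish. This derivative is $A\oplus B\oplus(-2W)\oplus(-2W)$. Hence

$$\Phi\xi\in T\quad\Longrightarrow\quad A=0,\ B=0,\ W=0. \tag{6}$$

*Step 3: the mapping $F$.* Let

$$V_0:=\{\Phi\xi\mid z_{k+1}=A_{[k]}\ (k<L),\ A_{[L]}=0\}.$$

Let $g:=\Phi(0,A^\circ,0,0)$, where $A^\circ_{[L]}=1$ and $A^\circ_{[k]}=0$ for $k<L$. Lemma 3.1 shows that

$$(x(t),y(t))\in(\bar x,\bar y)+z_L(t)^2g+V_0. \tag{7}$$

By (6), $T\cap V_0$ is the line spanned by $\Phi\xi'(0)$. Also $g\notin T+V_0$, because every element of $g+V_0$ has $A_{[L]}=1$. Consequently,

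$$\dim(T+V_0+\Re g)=D+\dim V_0 .$$

The form $Q$ has signature $(D,D)$, and it is positive definite on $V_0$ by (5). It is therefore positive definite on some subspace $V=V_0\oplus V_1$ of dimension $D$. This remains true under small perturbations of $V_1$. Since $\dim V_1=D-\dim V_0$, we may choose $V_1$ complementary to $T+V_0+\Re g$. Then

$$g\notin V,\qquad T+V+\Re g=\mathcal S\times\mathcal S. \tag{8}$$

Since $Q(0,k)=0$ for all $k$, the subspace $V$ is the graph of a linear mapping $M:\mathcal S\to\mathcal S$. The mapping $F(x):=\bar y+M(x-\bar x)$ is strongly $H$-monotone, and $\bar x$ is a strictly complementary solution.

*Step 4: the order at $\bar x$.* By (8), the $(D+1)$-dimensional affine space $(\bar x,\bar y)+V+\Re g$ meets $\Omega$ transversally at $(\bar x,\bar y)$. The intersection is locally a one-dimensional manifold. It contains the regular arc $(x(t),y(t))$ by (7), so the two coincide near $(\bar x,\bar y)$.

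By (7) and (8), a point of this arc lies on the graph of $F$ only if $z_L(t)=0$, that is, only if $t=0$. Thus $\bar x$ is an isolated solution.

The tangent vector of the arc is a nonzero element of the graph $V$, so $x'(0)\ne0$ and $\delta(x(t))\asymp|t|$. On the other hand, (7) gives $\|y(t)-F(x(t))\|=O(t^{2^L})$. As in the proof of Lemma 2.2, it follows that $\sqrt{f(x(t))}=O(t^{2^L})$. □

These problems are well behaved in other respects. The positively homogeneous mapping $x-[x-Mx]_+$ vanishes only at $0$. Hence $\|R(x)\|\ge c\|x\|-\|q\|$ for some $c>0$, and $f$ has bounded level sets. The P property implies solvability for every $q$ [5]. Applying this to $q-I$ and perturbing the solution shows that the problems are strictly feasible.

The growth rate in Theorem 3.1 is the largest possible, up to the constant in the exponent.

**Theorem 3.2** *Every solvable affine SDCP has an error bound of order $9^{n(n+1)}$.*

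**Proof.** Apply Lemma 2.1 (c) to the quadratic mapping $G(a,b):=(ab,\ b^2-F(a^2))$ on $\mathcal S\times\mathcal S$. It has a zero, and $a^2\in\mathcal X$ at each of its zeros. For $(x,y)\in\Omega$, we have $\|G(x^{1/2},y^{1/2})\|=\|y-F(x)\|$. Since squaring is Lipschitz continuous on bounded sets, (2) holds with $\kappa=2\cdot9^{n(n+1)-1}$, and hence with every larger $\kappa$. □

## 4. Error bounds under monotonicity

In this section $F$ is monotone, so that $\mathcal X$ is convex. Fix $\bar x$ in the relative interior of $\mathcal X$ and put $\bar y:=F(\bar x)$. For every $x\in\mathcal X$, the ranges of $x$ and $F(x)$ are contained in those of $\bar x$ and $\bar y$, respectively. We write

$$r:=\operatorname{rank}\bar x,\qquad s:=\operatorname{rank}\bar y,\qquad m:=n-r-s,$$

and call $m$ the *defect* of the problem.

As in [12, 14], we study rates of decay along a path, and successive rates differ by a factor of at most two. There are $2n$ rates, $n$ for each matrix. The additional point is that monotonicity limits the number of slow rates to $n$.

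**Lemma 4.1** *Let $(x(t),y(t))$ be analytic at $0$ and lie in $\Omega$ for small $t\ge0$. Suppose that, as $t\downarrow0$,*

$$\delta(x(t))\asymp t^d,\qquad \|y(t)-F(x(t))\|\asymp t^E,\qquad \|x(t)-\bar x\|\asymp t^{d_0},$$

*where $E>d>0$. Put $N:=E+d_0$.*

**(a)** *We have $N\le3\cdot2^md$. If $m=0$, then $N\le2d$.*

**(b)** *If exactly one of $r$ and $s$ is zero, then $N\le2^{m+1}d$.*

**Proof.** The numbers $E$ and $d_0$ are integers, and $0\le d_0\le d$. Thus $N/2<E\le N$. Apply Lemma 2.3 to

$$X(t):=\tfrac12(x(t)+\bar x)+t^NI,\qquad Y(t):=\tfrac12(y(t)+\bar y)+t^NI .$$

This gives a basis $u_i$ with numbers $a_i$ for $X$, and a basis $v_j$ with numbers $b_j$ for $Y$. We call these $2n$ numbers *rates* and list them as $c_1\le\dots\le c_{2n}$.

Since $x(0)\in\mathcal X$ and $y(0)=F(x(0))$, the matrices $X(0)$ and $Y(0)$ have the same ranges as $\bar x$ and $\bar y$. Hence exactly $r$ of the $a_i$ and $s$ of the $b_j$ vanish. Since $F$ is affine, we also have

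$$\hat Y(t)-F(\hat X(t))=O(t^E). \tag{9}$$

*Claim 1. If $u_i^Tv_j\ne0$, then $a_i+b_j\ge N/2$. Moreover, $c_n+c_{n+1}\ge N/2$.*

Take any two pairs $(x,y)$ and $(x',y')$ among $(\bar x,\bar y)$ and $(x(\tau),y(\tau))$, $0\le\tau\le t$. Complementarity and monotonicity give

$$\langle x,y'\rangle+\langle x',y\rangle=-\langle x-x',y-y'\rangle\le\|x-x'\|\big(\|y-F(x)\|+\|y'-F(x')\|\big)=O(t^N).$$

Both terms on the left are nonnegative, so averaging yields $\langle\hat X(t),\hat Y(t)\rangle=O(t^N)$. By Lemma 2.3,

$$\sum_{i,j}t^{2a_i+2b_j}(u_i^Tv_j)^2=O(t^N),$$

which proves the first assertion.

The $n+1$ smallest rates can be taken to be $a_1,\dots,a_i,b_1,\dots,b_j$ with $i+j=n+1$. The spans of $u_1,\dots,u_i$ and $v_1,\dots,v_j$ cannot be orthogonal. Hence $c_n+c_{n+1}\ge a_i+b_j\ge N/2$.

*Claim 2. Let $c$ be a rate with $0<c<N/4$. Then, for some $j$, either $a_j>c$ and $a_1+a_j\le2c$, or $b_j>c$ and $b_1+b_j\le2c$.*

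Suppose not. Let $\mathcal U$ be spanned by the $u_i$ with $a_i\le c$, and $\mathcal V$ by the $v_j$ with $b_j\le c$. These subspaces are orthogonal by Claim 1.

Let $\tilde X$ and $\tilde Y$ be the Taylor polynomials of degree $2c$ of $\hat X$ and $\hat Y$. If $a_j>c$, then $u_i^T\hat Xu_j=O(t^{a_1+a_j})=o(t^{2c})$ for all $i$. Thus the range of $\tilde X(t)$ lies in $\mathcal U$. On $\mathcal U$, the quadratic form of $\hat X(t)$ is at least $\gamma t^{2c}I$, while $\tilde X-\hat X=o(t^{2c})$. So, for small $t>0$, the matrix $\tilde X(t)$ is positive semidefinite with range exactly $\mathcal U$. The same holds for $\tilde Y(t)$ and $\mathcal V$.

Since $2c<E$, (9) gives $\tilde Y=F(\tilde X)$. Therefore $\tilde X(t)$ is a solution. This is impossible, because $\dim\mathcal U+\dim\mathcal V>r+s$.

Observe that the rate supplied by Claim 2 lies in $(c,2c]$ and has index $j\ge2$.

*Claim 3. For some $j$, either $a_j>0$ and $a_1+a_j\le d$, or $b_j>0$ and $b_1+b_j\le d$.*

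Suppose not. Let $\pi(t)$ be the Taylor polynomial of degree $\lfloor d\rfloor$ of $x(t)$. Since $E>d$, the corresponding polynomial of $y(t)$ is $F(\pi(t))$.

From $0\preceq x(t)\preceq2X(t)$ we get $u_i^Tx(t)u_j=O(t^{a_i+a_j})$, which is $o(t^d)$ if $a_j>0$. Hence the range of $\pi(t)$ lies in that of $\bar x$. Likewise, the range of $F(\pi(t))$ lies in that of $\bar y$.

Both matrices are within $o(t^d)$ of $\mathcal K$. So there is $\epsilon=\epsilon(t)\ge0$ with $\epsilon=o(t^d)$ such that $\pi+\epsilon\bar x\succeq0$ and $F(\pi)+\epsilon\bar y\succeq0$. Then $(\pi+\epsilon\bar x)/(1+\epsilon)$ is a solution within $o(t^d)$ of $x(t)$. This contradicts $\delta(x(t))\asymp t^d$.

We can now prove (a). Exactly $n-m$ rates vanish, and Claim 3 gives $c_{n-m+1}\le d$. If $m=0$, Claim 1 gives $N\le2d$. Let $m\ge1$ and suppose that $N>3\cdot2^md$. Then $2^{m-1}d<N/4$, and Claim 2 shows inductively that

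$$c_{n-m+k}\le2^{k-1}d\qquad(k=1,\dots,m+1).$$

By Claim 1, $N\le2(2^{m-1}+2^m)d=3\cdot2^md$, a contradiction.

For (b), we may assume that $m\ge1$. The three claims are symmetric in the two families of rates, so we may also assume that $s=0$. Then $b_1>0$ and $r=n-m$. Suppose that $N>2^{m+1}d$, and list the rates other than $b_1$ as $c'_1\le\dots\le c'_{2n-1}$.

Claim 3 gives $c'_{r+1}\le d$ or $2b_1\le d$. In the latter case, Claim 2 with $c=b_1$ gives $c'_{r+1}\le d$ as well. Repeated use of Claim 2 then yields

$$0<c'_n\le2^{m-1}d<N/4 .$$

By Claim 1, at most $n$ rates are smaller than $N/4$. Hence $b_1\ge N/4$, and so $c'_n=a_n$. Now Claim 2 fails for $c=a_n$, since no $a_j$ exceeds $c$ and $b_1+b_j\ge N/2>2c$ for all $j$. This contradiction proves (b). □

**Theorem 4.1** *A solvable monotone affine SDCP with defect $m$ has an error bound of order $\kappa$ in each of the following cases.*

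**(a)** *$\kappa=3\cdot2^m$.*

**(b)** *$\kappa=3\cdot2^m-1$, and the solution is unique.*

**(c)** *$\kappa=2^n-1$.*

**Proof.** Suppose that (2) fails on a compact semialgebraic set $\Omega'\subset\Omega$. Then the set

$$\{(x,y,\epsilon)\in\Omega'\times(0,1)\mid \|y-F(x)\|<\epsilon\,\delta(x)^\kappa\}$$

is semialgebraic and has a limit point with $\epsilon=0$. Lemma 2.1 (b) gives an arc with $x(0)\in\mathcal X$, with $\delta(x(t))>0$ for $t>0$, and with $\|y(t)-F(x(t))\|=o(\delta(x(t))^\kappa)$.

The function $\delta(x(t))$ is semialgebraic, so $\delta(x(t))\asymp t^d$ for some $d>0$. The residual is not identically zero, because $x(t)\notin\mathcal X$. Thus Lemma 4.1 applies, with

$$E>\kappa d. \tag{10}$$

Since $N\ge E$, Lemma 4.1 (a) contradicts (10) in case (a). In case (b), we have $d_0=d$ and $N=E+d$, which gives the contradiction again.

Consider (c). If $m\le n-2$, it follows from (a), because $3\cdot2^{n-2}\le2^n-1$. If $r=s=0$, then $q=0$ and $\mathcal X=\{0\}$, and homogeneity and compactness give (2) with order 1.

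There remains the case $r+s=1$, in which Lemma 4.1 (b) gives $E+d_0\le2^nd$. This contradicts (10) whenever $d_0=d$, and in particular when the solution is unique.

If the solution is not unique, then $r=1$, $s=0$, and $F$ vanishes on a nontrivial segment of the ray $\Re_+\bar x$. Hence $q=0$ and $\mathcal X=\Re_+\bar x$. By homogeneity, we may take $\Omega'$ to be the unit sphere of $\Omega$. Then $x(0)$ is a positive multiple of $\bar x$. Multiply the arc by the positive analytic factor $\|\bar x\|^2/\langle x(t),\bar x\rangle$. This leaves $d$ and $E$ unchanged and makes $\bar x$ the solution nearest to $x(t)$. So $d_0=d$ in this case too. □

For a unique, strictly complementary solution, the same proof with $N\le2d$ gives order 1. Theorem 3.1 shows that this conclusion is destroyed by measuring monotonicity in an arbitrarily close inner product.

The first term of $f$ makes the bounds global. The argument is a quantitative form of the proof of [16, Theorem 4.1].

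**Corollary 4.1** *Suppose in addition that the SDCP is strictly feasible, and let $\kappa$ be as in Theorem 4.1. Then there is a constant $C$ such that*

$$\delta(x)\le C\left(f(x)^{\frac1{2\kappa}}+f(x)^{\frac12}\right)\quad\text{for all }x\in\mathcal S. \tag{11}$$

**Proof.** Let $x^\circ\succ0$ and $y^\circ:=F(x^\circ)\succ0$. By monotonicity,

$$\langle x,y^\circ\rangle+\langle x^\circ,F(x)\rangle\le\langle x,F(x)\rangle+\langle x^\circ,y^\circ\rangle\le(4f(x))^{1/4}+\langle x^\circ,y^\circ\rangle .$$

The distances of $x$ and $F(x)$ from $\mathcal K$ are at most $\|R(x)\|$, which is $O(\sqrt{f(x)})$ on all of $\mathcal S$ by Lemma 2.1 (a). Since $y^\circ\succ0$, it follows that $\|x\|=O(1+\sqrt{f(x)})$. This proves (11) where $f\ge1$. It also shows that the set where $f\le1$ is bounded, and Theorem 4.1 applies on that set. □

## 5. Extremal monotone problems

In this section, we show that parts (b) and (c) of Theorem 4.1 cannot be improved.

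Let $m\ge1$. We number rows and columns from $0$, denote the unit vectors by $e_0,e_1,\dots$, and put

$$\ell_j(x):=x_{jj}-x_{0,j+1},\qquad \Lambda(x,h):=(x_{00}-1)h_{00}+\sum_{j=1}^{m-1}\ell_j(x)\ell_j(h).$$

The first mapping has $n=m+1$ and is defined by

$$\langle F_1(x),h\rangle:=\Lambda(x,h)+x_{mm}h_{mm}\qquad(h\in\mathcal S).$$

It is the gradient of the least-squares residual of Sturm's system [14]. The second mapping has $n=m+2$. Writing $*$ for the last index $m+1$, we define it by

$$\langle F_2(x),h\rangle:=\Lambda(x,h)+2x_{0*}h_{0*}+4(x_{m*}h_{mm}-x_{mm}h_{m*})+h_{**}.$$

The entries of $F_2(x)$ in the positions $(0,*)$, $(m,m)$, $(m,*)$ and $(*,*)$ are thus $x_{0*}$, $4x_{m*}$, $-2x_{mm}$ and $1$.

**Theorem 5.1** *Both problems are monotone and strictly feasible, and have a unique solution and defect $m$. The least order of an error bound is $2^n-1$ for $F_1$ and $3\cdot2^m-1$ for $F_2$.*

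**Proof.** In both cases $\langle h,Mh\rangle$ is a sum of squares, so the mappings are monotone.

For strict feasibility, take $x=I+\mu e_0e_0^T$. In the case of $F_2$, replace its block with indices $m,*$ by $\begin{pmatrix}1&2\\2&5\end{pmatrix}$. After row and column $0$ are deleted, $F_1(x)$ becomes $I$ and $F_2(x)$ becomes $I\oplus\begin{pmatrix}8&-2\\-2&1\end{pmatrix}$. Only the $(0,0)$ entry depends on $\mu$, and it equals $\mu$. So $F_i(x)\succ0$ for large $\mu$.

Let $x$ be a solution. Then $x_{00}-1=F_i(x)_{00}\ge0$, and $\langle F_i(x),x\rangle=0$ is a sum of nonnegative terms. Hence $x_{00}=1$ and all $\ell_j(x)$ vanish. For $F_1$ we also get $x_{mm}=0$. For $F_2$ we get $x_{**}=0$, and positive semidefiniteness gives in turn

$$x_{m*}=0,\qquad F_2(x)_{mm}=0,\qquad F_2(x)_{m*}=0,\qquad x_{mm}=0.$$

In both cases, $x_{j+1,j+1}=0$ implies $x_{jj}=x_{0,j+1}=0$ for $j=m-1,\dots,1$. So $x=\bar x:=e_0e_0^T$. Since $F_1(\bar x)=0$ and $F_2(\bar x)=e_*e_*^T$, this matrix is indeed a solution, and the defect is $m$.

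Next we construct complementary pairs with small residual. Let $\tau\downarrow0$, and set $v_0:=1$ and $v_m:=\tau$. For $F_1$, set $\lambda_m:=\tau^2$. For $F_2$, set $\lambda_m:=2\tau^4$ and $v_*:=\tau^3$. Define

$$\lambda_j:=2\lambda_{j+1}v_{j+1},\qquad v_j:=(v_{j+1}+\lambda_j)^{1/2}\qquad(j=m-1,\dots,1).$$

Let $w:=\tau e_m-\tau^2e_0$ for $F_1$, and $w:=e_*-2\tau^2e_m+\tau^3e_0$ for $F_2$. Put

$$x:=vv^T,\qquad y:=ww^T+\sum_{j=1}^{m-1}\lambda_j(e_j-v_je_0)(e_j-v_je_0)^T .$$

Since $w^Tv=0$, we have $(x,y)\in\Omega$.

For $1\le j<m$, the recursion gives

$$y_{jj}=\lambda_j=\ell_j(x),\qquad y_{0,j+1}=-\lambda_{j+1}v_{j+1}=-\tfrac12\ell_j(x).$$

These are the corresponding entries of $F_i(x)$. The term $ww^T$ matches the $(m,m)$ entry and, for $F_2$, the whole last row. Apart from symmetry, the only nonzero entries of $y-F_i(x)$ are therefore $y_{00}$ and $y_{01}=-\lambda_1v_1$.

Put $\sigma:=\lambda_mv_m^2$, which equals $\tau^4$ or $2\tau^6$. If $\lambda_{j+1}v_{j+1}^2\asymp\sigma$ and $v_{j+1}\ge\tau$, then $\lambda_j\asymp\sigma/v_{j+1}=o(v_{j+1})$. Downward induction thus gives $v_j^2\asymp v_{j+1}$ and $\lambda_jv_j^2\asymp\sigma$. In particular, $y_{00}=O(\sigma)$, and

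$$\delta(x)\asymp v_1,\qquad \tau\asymp v_1^{2^{m-1}},\qquad \|y-F_i(x)\|\asymp\sigma/v_1 .$$

The last quantity is comparable to $v_1^{2^{m+1}-1}$ for $F_1$ and to $v_1^{3\cdot2^m-1}$ for $F_2$. Lemma 2.2 excludes all smaller orders, and Theorem 4.1 shows that these orders hold. □

The exponent $1/2$ in (11) cannot be lowered either. In both examples, $F_i$ is constant and $\langle x,F_i(x)\rangle=0$ on the line $x=\bar x+t(e_0e_1^T+e_1e_0^T)$. Along this line $f(x)=O(t^2)$, while $\delta(x)=\sqrt2\,|t|$.

## 6. Concluding remarks

For solvable affine problems, we have found that the worst-case order of the error bound given by $f$ is $2^n-1$ under monotonicity and $2^{\Theta(n^2)}$ under the P property. Both orders equal 1 for diagonal matrices, so the two assumptions separate only in the matrix setting.

The lower bounds do not depend on the particular form of $f$. Each is witnessed by pairs $(x,y)\in\Omega$ with $y$ close to $F(x)$. They therefore apply, in place of $\sqrt f$, to every residual $\Psi(x,F(x))$ in which $\Psi$ is locally Lipschitz continuous and vanishes on $\Omega$. They also limit the stopping test $f(x)\le\varepsilon$ of the descent method in [16]. For the monotone, strictly feasible $3\times3$ problem given by $F_2$ with $m=1$, this test accepts points at a distance comparable to $\varepsilon^{1/10}$ from the solution.

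Two questions are not settled here. We have not determined the best constant in the exponent of $2^{\Theta(n^2)}$. For monotone problems of defect $m\ge1$ without a uniqueness assumption, our results place the worst-case order between $3\cdot2^m-1$ and $3\cdot2^m$.
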